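# PROPER SCORING WITHOUT A LIMIT: TOP CYCLES AND THE EXACT LONG-RUN RANGE OF GRPO FORECASTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GRPO can train probability reports by scoring a group of them against one random outcome. Recent work showed that the expected update can point away from the truth and need not be a gradient. We determine where the sampled updates lead. Our setting is one prompt, a tabular softmax policy, and plain SGD at a constant learning rate, without clipping or a KL term. Say that one report beats another if a single copy of it gains on average in a group otherwise filled by the other. Suppose this tournament has no ties. Then, almost surely, the policy concentrates infinitely often on each report in its top cycle and abandons all other reports. This holds for every strictly proper score, group size, stabilizer and initialization, and for all but finitely many learning rates. The top cycle can be large. For a binary event of probability $p>1/2$ and any continuous strictly proper score bounded above, a small positive stabilizer and a fine vocabulary make it cover nearly all of $[p,1]$. For the Brier score we find the limiting range in closed form.

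## 1 INTRODUCTION

A forecaster trained on outcomes should eventually settle on an answer, ideally the true probability. Proper scores make that answer the best one on average (Gneiting & Raftery, 2007). GRPO, however, divides each group's centered rewards by their standard deviation plus a stabilizer (Shao et al., 2024). When the group shares one outcome, this division changes what is rewarded.

Bereket & Leskovec (2025) observed the resulting overconfidence. The closest work, Anonymous (2027), proves that every strictly proper binary score has a policy at which the favored probability is wrong. It also derives the exact finite-group expected update and shows that this update can lack a potential. Its dynamical results concern the expected update for two reports. With more reports, training might still correct itself, settle on a wrong answer, or never settle.

The third possibility occurs at ordinary parameter values. Let rain have probability 70%, and use the Brier score, groups of 16 and stabilizer 0.03. A lone 75% gains on average in a group of 80% reports, and a lone 80% gains in a group of 85% reports. But a lone 85% gains in a group of 75% reports, because the wider gap enlarges the divisor and softens its loss on dry days. We show that such contests between one challenger and one incumbent decide the long-run behavior at every group size.

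Our contributions, all for the tabular SGD process of Section 3, are:

1. **An exact almost-sure classification.** Apart from ties and finitely many learning rates, the reports that survive are exactly the top cycle of these contests. Each survivor has probability tending to one along a subsequence. The result includes multiclass scores.

2. **A lower bound for every continuous binary score bounded above.** For $p>1/2$, small positive stabilizers and fine vocabularies, the forecast returns forever both to near the truth and to near certainty.

3. **The exact Brier range.** Below an explicit stabilizer level, we compute both ends of the range as the vocabulary is refined. In the rain example with reports $0.01,\dots,0.99$, the truthful report dies out and all 29 higher reports recur.

## 2 BACKGROUND AND MOTIVATION

**A challenger sets its own scale.** With population statistics frozen, all reports are ranked by one effective truth (Anonymous, 2027, Theorem 3.1), so no cycle is visible. In a finite group, each challenger changes the divisor by a different amount. The resulting comparisons have the additive-difference form whose intransitivity was studied by Tversky (1969). Vojnovic & Yun (2025) connect groups of two to pairwise comparison. Gao et al. (2026) obtain rotational GRPO fields from rewards that depend on other group members. Our rewards have no such dependence.

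**Related dynamics give different answers.** For a single-sample gradient bandit, Mei et al. (2024) establish convergence to the best action at any constant learning rate. An urn reinforced by pairwise wins can cycle, but it discards everything outside the equilibrium support, which may be smaller than the top cycle (Laslier & Laslier, 2013). The top cycle spans the attractor of the symmetric zero-sum replicator equation, although individual orbits need not explore all of it (Biggar & Shames, 2023). For noisy regularized learning, Cauvin et al. (2025) prove that some pure strategy is approached infinitely often and characterize the stable faces.

**The remaining question.** We want the exact set of reports that one GRPO trajectory revisits. For groups larger than two, the update is not that of a matrix game and can have stable mixed roots. A rare report is also seldom updated, so it might never get to challenge. The proof must overcome both problems. Its weighting of challengers' growth rates by a separating vector adapts the average Lyapunov method (Hofbauer & Sigmund, 1998).

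## 3 THE TOP CYCLE DETERMINES THE LONG RUN

There are $M\ge2$ reports. The outcome $Y$ takes finitely many values, each with positive probability, and report $j$ earns $s_{jY}$. We assume:

**(A)** For all $i\ne j$, some outcome $y$ has $s_{iy}>s_{jy}$.

Every finite-valued strictly proper score, binary or multiclass, satisfies (A), because a report has the uniquely best expected score when it is true.

The policy is $\pi=\operatorname{softmax}(z)$. Each step draws $n\ge2$ independent reports and one independent outcome. Let $u_j$ be the fraction of the group equal to $j$. Let $\bar s$ and $\sigma$ be the group's reward mean and divisor-$n$ standard deviation. With learning rate $\eta>0$ and stabilizer $\tau\ge0$, the update is

$$z_j\leftarrow z_j+\xi_j,\qquad \xi_j=\eta\,u_j\,\frac{s_{jY}-\bar s}{\sigma+\tau},\tag{1}$$

with $\xi=0$ when $\sigma=0$. This is the group-averaged GRPO step (Anonymous, 2027, Equation 60). Unsampled reports do not move, $\sum_j\xi_j=0$, and $|\xi_j|\le\eta\sqrt{u_j}\le\eta$. Unless stated otherwise, we normalize $\sum_jz_j=0$.

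### 3.1 THE CHALLENGER TOURNAMENT

Put $c=\sqrt{n-1}/n$. In a group containing one $i$ and $n-1$ copies of $j$, the logit of $i$ changes by

$$X_{ij}=\eta c^2\,\frac{s_{iY}-s_{jY}}{c\,|s_{iY}-s_{jY}|+\tau}=-X_{ji},\tag{2}$$

where $0/0=0$. Report $i$ *beats* $j$ if $\mathbb EX_{ij}>0$, and they *tie* if $\mathbb EX_{ij}=0$. Report $j$ is *attainable* if every other report starts a chain, ending at $j$, in which each report beats its predecessor. Without ties, the attainable reports form the *top cycle*. This is the highest strongly connected component of the tournament, and its members beat all nonmembers.

Call $\eta$ *regular* if $\mathbb Ee^{-X_{ij}}\ne1$ for all $i\ne j$. Each of these expectations is strictly convex in $\eta$ and equals one at zero. Hence only finitely many learning rates are not regular.

**Theorem 3.1 (Long-run behavior of GRPO).** Assume (A), and let $n\ge2$, $\tau\ge0$, and $\eta$ be regular. From any initial logits, almost surely:

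1. $\limsup_t\pi_j(t)=1$ for every attainable report $j$.
2. If every member of a nonempty set $D$ beats every nonmember, then $\sum_{j\in D}\pi_j(t)\to1$.

In particular, without ties, $\limsup_t\pi_j(t)=1$ on the top cycle and $\pi_j(t)\to0$ outside it. The policy then converges if and only if one report beats all others.

Neither the initialization nor the regular learning rate affects the surviving set. Groups containing three or more distinct reports play no part in defining it. The stable two-report mixtures in Theorem C.4 of Anonymous (2027) are only temporary resting points of the sampled process.

### 3.2 MIXED POLICIES TAKE LITTLE TIME

Define

$$w_j=e^{-z_j},\qquad Z=\sum_je^{z_j},\qquad T_t=\sum_{s<t}\frac1{Z_s}.\tag{3}$$

Since $\pi_j=1/(Zw_j)$, report $j$ is sampled at a rate of order $1/w_j$ on the clock $T$. Call a step *$\varepsilon$-mixed* if $\max_j\pi_j<1-\varepsilon$. Let $\Theta^\varepsilon_t$ be the part of $T_t$ contributed by these steps. The results in the rest of this section use the assumptions of Theorem 3.1.

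**Proposition 3.2 (Vanishing mixed time).** For all $\varepsilon,\delta>0$ there is $C$ such that, for all initial logits, normalized or not, and every bounded stopping time $\zeta$,

$$\mathbb E\Theta^\varepsilon_\zeta\le\delta\,\mathbb ET_\zeta+Cg,\tag{4}$$

where $g=(\prod_jw_j)^{1/M}$ is conserved by (1).

The proof inducts on $M$. While the rarest report waits to be sampled, the others run a smaller copy of the process. The antisymmetry in (2) then supplies a linear function of $w$ that drives the logits apart (Appendix B).

### 3.3 EVERY REPORT GETS TO CHALLENGE

Call a state *flat at $x$, with width $L$ and depth $H>0$*, if every logit other than $z_x$ lies in $[-H-L,-H]$. Then $\pi_x\ge1-Me^{-H}$, and all challengers have comparable probabilities.

**Lemma 3.3 (Flat states).** There is $L_0$ such that, from any state and for any $H$, the process reaches a flat state of width $L_0$ and depth at least $H$ with probability at least $1/2$.

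**Lemma 3.4 (Replacement).** Suppose $j$ beats $x$. For each $L$ there is $\rho(L)>0$ with the following property. From any state flat at $x$ with width $L$ and depth $H\ge L$, the process reaches a state flat at $j$, with width $L+\eta$ and depth $H$, with probability at least $\rho(L)$.

Both probabilities are bounded below independently of the depth. The process therefore follows any prescribed chain of challengers infinitely often. Appendix C proves the lemmas and the theorem.

## 4 THE RANGE OF BINARY FORECASTS

Let $S$ be a finite-valued strictly proper binary score on $(0,1)$, and let the truth be $p\in(1/2,1)$. Exchanging outcomes covers $p<1/2$. For reports $q<q'$, put

$$d_1=S(q',1)-S(q,1),\qquad d_0=S(q,0)-S(q',0),\qquad\theta=\frac{d_0}{d_0+d_1}.$$

Strict propriety makes the affine function $t\mapsto td_1-(1-t)d_0$ negative at $q$ and positive at $q'$. Thus $d_0,d_1>0$ and $q<\theta<q'$. Clearing denominators in (2) shows that $q'$ beats $q$ exactly when

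$$(2p-1)\,c\,\frac{d_0d_1}{d_0+d_1}>\tau(\theta-p).\tag{5}$$

The reverse strict inequality means that $q$ beats $q'$. This is the boundary threshold in Equation (82) of Anonymous (2027).

At $\tau=0$ the higher report always wins, so there is no cycle. At $\tau>0$, close pairs above the truth favor the lower report, while distant pairs can still favor the higher one.

### 4.1 CHANGING THE SCORE DOES NOT PREVENT WANDERING

Call a finite vocabulary *$h$-fine* if it meets every closed subinterval of $[0,1]$ of length $h$. Write $\bar q_t=\sum_j\pi_j(t)q_j$ for the mean forecast.

**Theorem 4.1 (From the truth to certainty).** Let $S$ be continuous, strictly proper and bounded above. Fix $n\ge2$ and $1/2<p<\alpha<1$. There is $\tau_0>0$ such that each $\tau\in(0,\tau_0)$ admits $h_0>0$ with the following property. For every $h\le h_0$, $h$-fine vocabulary, regular $\eta$ and initialization, almost surely every report above $\alpha$ has $\limsup_t\pi_j(t)=1$. Consequently,

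$$\liminf_t\bar q_t\le\alpha+h,\qquad\limsup_t\bar q_t\ge1-h.$$

This covers the Brier, logarithmic and spherical scores. Taking $p$ and $\alpha$ near $1/2$ gives a nearly fair coin whose forecast forever alternates between about $1/2$ and about $1$.

### 4.2 THE EXACT BRIER INTERVAL

**Theorem 4.2 (Brier range).** Let $S(q,y)=-(q-y)^2$, $n\ge2$, $p\in(1/2,1)$, and $0<\tau<4c(2p-1)p(1-p)$. Put

$$\hat q=\min\left\{1,\ 1-p+\sqrt{1-\frac{\tau}{c(2p-1)}}\right\}>p.\tag{6}$$

For every $\varepsilon>0$ there is $h>0$ such that, for every $h$-fine vocabulary, regular $\eta$ and initialization, almost surely:

1. The mass outside $[p,\hat q]$ tends to zero.
2. Every report in $[p+\varepsilon,\hat q-\varepsilon]$ has $\limsup_t\pi_j(t)=1$.

Thus $\liminf_t\bar q_t$ and $\limsup_t\bar q_t$ approach $p$ and $\hat q$ as the vocabulary is refined.

The next example uses the group size and stabilizer of Anonymous (2027) and the vocabulary of Bereket & Leskovec (2025).

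**Corollary 4.3 (Twenty-nine recurring forecasts).** Use the Brier score with $p=0.7$, $n=16$, $\tau=0.03$ and reports $0.01,0.02,\dots,0.99$. For every regular $\eta$ and initialization, almost surely each of $0.71,\dots,0.99$ has $\limsup_t\pi_j(t)=1$. Every other report, including $0.70$, has probability tending to zero.

Appendix D proves these three statements.

## 5 CONCLUSION

For tabular GRPO with a shared outcome, a finite tournament determines which reports survive, apart from ties and finitely many learning rates. The known distortion at particular policies thus extends to almost every trajectory from every initialization. A positive stabilizer can turn convergence to one wrong answer into permanent movement among many answers.

These results are asymptotic. We give no return-time bounds, and returns may be far slower than a practical training run. We make no claim about shared neural parameters, adaptive optimizers, decaying learning rates or KL regularization.

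## REFERENCES

Anonymous. Proper scoring under group reward normalization: Target distortion and exact finite-group updates. Submission to ICLR, 2027.

M. Bereket and J. Leskovec. Uncalibrated reasoning: GRPO induces overconfidence for stochastic outcomes. arXiv:2508.11800, 2025.

O. Biggar and I. Shames. The attractor of the replicator dynamic in zero-sum games. arXiv:2302.00253, 2023.

P.-L. Cauvin, D. Legacci, and P. Mertikopoulos. The impact of uncertainty on regularized learning in games. arXiv:2506.13286, 2025.

J. Gao, Y. Shi, P. Hu, and E. M. Harrison. When rewards depend on the group, GRPO plays a tournament. arXiv:2611.02404, 2026.

T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *JASA*, 102:359–378, 2007.

J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

B. Laslier and J.-F. Laslier. Reinforcement learning from comparisons: Three alternatives is enough, two is not. arXiv:1301.5734, 2013.

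J. Mei et al. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. NeurIPS, 2024. arXiv:2502.07141.

Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

A. Tversky. Intransitivity of preferences. *Psychological Review*, 76:31–48, 1969.

M. Vojnovic and S.-Y. Yun. What is the alignment objective of GRPO? arXiv:2502.18548, 2025.

**Guide to the appendix.** Appendix A collects probabilistic tools. Appendix B bounds mixed time, C proves the classification, and D computes the binary ranges. Constants may depend on the rewards, outcome law, $M,n,\tau,\eta$, but never on the initial logits.

## A SHARED MATHEMATICAL TOOLS

**Lemma A.1 (Positive drift).** Let $G_t$ be adapted, with increments bounded by $b$ and conditional drift at least $\mu>0$. There is $\gamma=\gamma(b,\mu)>0$ such that, for all $a$,

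$$\Pr(G_t-G_0\le\mu t/2-a\text{ for some }t)\le e^{-\gamma a}.$$

In particular, $G_t\to\infty$ almost surely.

*Proof.* Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, the process $\exp\{-\gamma(G_t-G_0-\mu t/2)\}$ is a supermartingale for small $\gamma$. Apply the maximal inequality. □

**Lemma A.2 (Uniform chances).** Let $\rho>0$. A set reached with probability at least $\rho$ from every state is visited infinitely often almost surely. An event unaffected by deleting initial steps, and having probability at least $\rho$ from every state, has probability one.

*Proof.* By Lévy's zero–one law, the conditional probability of an event given the first $t$ steps converges to its indicator. For the event of no visit after time $s$, this probability is at most $1-\rho$ for all $t\ge s$. For the second event it is always at least $\rho$. □

**Sampling.** A group contains $j$ with conditional probability between $\pi_j$ and $n\pi_j$. Call a step *$r$-heavy* if its group contains a report whose current $w_j$ is at least $r$. For stopping times $\zeta\le\zeta'$, (3) gives

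$$\mathbb E\,\#\{r\text{-heavy steps in }[\zeta,\zeta')\}\le\frac{Mn}{r}\,\mathbb E[T_{\zeta'}-T_\zeta].\tag{7}$$

**Restriction.** For a set $I$ of reports, the *$I$-process* is (1) with vocabulary $I$. It inherits (A) and regularity. Conditional on containing no outside report, a group is an independent sample from the policy renormalized to $I$. Hence the logits in $I$ can be coupled to the $I$-process until an outside report is sampled. From that step onward, continue the $I$-process with fresh draws.

Throughout, stopping times may use such extra randomness, provided the process remains Markov. The $I$-process has clock increments $1/Z_I\ge1/Z$, where $Z_I=\sum_{j\in I}e^{z_j}$.

## B THE CLOCK SPENT AT MIXED POLICIES

### B.1 A LINEAR FUNCTION THAT GROWS NEAR PURE POLICIES

**Lemma B.1.** For $M\ge2$, there are $\varepsilon_0,A>0$ and $\lambda\in\mathbb R^M$, with at least one positive entry, such that $V=\lambda\cdot w$ satisfies

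$$\mathbb EV_\zeta-V_0\ge\tfrac12\mathbb ET_\zeta-A\,\mathbb E\Theta^{\varepsilon_0}_\zeta\tag{8}$$

for all initial logits and bounded stopping times.

*Proof.* The conditional drift of $w_i$ is $b_i(\pi)/Z$, where $b_i(\pi)=\mathbb E[e^{-\xi_i}-1]/\pi_i$. Only groups containing $i$ contribute, so $b_i$ is a polynomial. Its value at the pure policy $j$ is

$$B_{ij}=n\,\mathbb E[e^{-X_{ij}}-1]\quad(i\ne j),\qquad B_{jj}=0.$$

By (2) and (A), $B_{ij}+B_{ji}=2n\,\mathbb E[\cosh X_{ij}-1]>0$ for $i\ne j$. Thus $v^\top Bv\ge0$ for nonnegative $v$, with strict inequality if $v$ has two positive entries.

Suppose $Bv=0$ for a probability vector $v$. Then $v$ is pure, so a column of $B$ vanishes, contradicting regularity. Therefore zero lies outside the convex hull of the columns. Separation gives $\lambda$ with every entry of $\lambda^\top B$ at least one.

If $\lambda\le0$, then $v=-\lambda$ would satisfy $v^\top Bv<0$. So $\lambda$ has a positive entry.

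By continuity, $\lambda\cdot b(\pi)\ge1/2$ when $\max_j\pi_j\ge1-\varepsilon_0$, for some $\varepsilon_0>0$. Elsewhere it is at least $1/2-A$ for some $A$. Summing the drifts proves (8). □

Write $\|\lambda\|=\sum_j|\lambda_j|$ and $W=\max_jw_j$.

### B.2 PROOF OF PROPOSITION 3.2

We induct on $M$. The case $M=1$ has no mixed steps. Shifting all logits multiplies $T,\Theta,g$ by the same factor, so assume $g=1$. Then $Z\ge1$. For a level $K$, call the states with $W<K$ the *core*. Let $N_\zeta$ count the steps taken from the core before $\zeta$.

**Step 1: outside the core.** We claim that, given $\varepsilon,\delta$, there is $C_1$ such that for all sufficiently large $K$,

$$\mathbb E\Theta^\varepsilon_\zeta\le\delta\,\mathbb ET_\zeta+C_1+\mathbb EN_\zeta.\tag{9}$$

Divide the steps outside the core into epochs. At the start of an epoch, choose a report $k$ with $w_k=W\ge K$. The epoch ends with, and includes, the first step that samples $k$.

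During the epoch the remaining reports, forming a set $I$, follow the $I$-process. Their logits have positive sum, so $g_I\le1$ and $Z_I\ge1$. It follows that $\pi_k\le1/K$ and $Z_I\le Z\le2Z_I$. Renormalizing to $I$ raises any probability by at most $\pi_k$. For $K\ge2/\varepsilon$, an $\varepsilon$-mixed step is therefore $\varepsilon/2$-mixed for the $I$-process.

Apply the induction hypothesis with $(\varepsilon/2,\delta/4)$, stopping at the end of the epoch or at $\zeta$. Conditional on the start, the expected mixed time is at most $\delta/2$ times the expected elapsed $T$, plus a constant $C_1$ independent of $K$.

Every completed epoch ends with a $K$-heavy step. By (7), the expected number of epochs started before $\zeta$ is at most $1+Mn\,\mathbb ET_\zeta/K$. Sum over epochs and take $K\ge2MnC_1/\delta$. Each core step contributes at most one to $\Theta$, which proves (9).

**Step 2: leaving the core.** Combine (8) with (9) for $(\varepsilon_0,1/(4A))$. For all sufficiently large $K$, and whenever no core step precedes $\zeta$,

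$$\mathbb EV_\zeta-V_0\ge\tfrac14\mathbb ET_\zeta-C_0\tag{10}$$

for a constant $C_0$. Fix such a $K$.

Choose $i$ with $\lambda_i>0$, another report $j$, and an outcome under which $j$ earns more than $i$. A *forced run* consists of $J$ consecutive steps with this outcome and a group of one $i$ and $n-1$ copies of $j$. Each such step multiplies $w_i$ by a fixed factor greater than one and increases no other coordinate of $w$.

The core is bounded in logit space. We can therefore fix $J$ so that every forced run from the core ends with

$$V\ge\|\lambda\|K+C_0+1.$$

In particular, it ends outside the core. The run has probability at least some $\rho_0>0$, uniformly over the core.

Start from the end of a forced run, and put $r_\ell=2Ke^{\eta J+2\eta\ell}$ for $\ell\ge0$. Let $\zeta_\ell$ be the first time that $W<K$ or $W\ge r_\ell$. Let $P_\ell$ be the probability of the second alternative.

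Up to $\zeta_\ell$ the logits are bounded. Applying (10) to $\zeta_\ell\wedge t$ therefore shows that $\zeta_\ell<\infty$ almost surely, and we may let $t\to\infty$. At the lower exit, $V\le\|\lambda\|K$. At the upper exit, $V\le\|\lambda\|e^\eta r_\ell$. Hence

$$\|\lambda\|e^\eta r_\ell P_\ell\ge1+\tfrac14\mathbb ET_{\zeta_\ell}.\tag{11}$$

After an upper exit at $\zeta_\ell$, we have $r_\ell\le W<e^\eta r_\ell$. Both returning to the core and reaching $r_{\ell+1}=e^{2\eta}r_\ell$ require an $r_\ell$-heavy step. By (7) and (11),

$$\mathbb E[T_{\zeta_{\ell+1}}-T_{\zeta_\ell}]\ge\frac{r_\ell P_\ell}{Mn}\ge\frac1{Mn\|\lambda\|e^\eta}.$$

Summing and substituting back into (11) gives

$$P_\ell\ge c_1\ell/r_\ell\tag{12}$$

for some $c_1>0$ independent of $\ell$.

**Step 3: counting core steps.** Fix $\ell\ge1$. Start an *attempt* whenever the process is in the core and no attempt is in progress. An attempt first takes $J$ steps. If these form the forced run, it continues until $W<K$ or $W\ge r_\ell$, and it succeeds in the latter case. Otherwise it ends after those $J$ steps.

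Each attempt contains at most $J$ core steps and succeeds with conditional probability at least $\rho_0c_1\ell/r_\ell$. An $r_\ell$-heavy step separates each success from the next attempt. If $a_\zeta$ attempts start before $\zeta$, then (7) gives

$$\frac{\rho_0c_1\ell}{r_\ell}\,\mathbb Ea_\zeta\le1+\frac{Mn}{r_\ell}\,\mathbb ET_\zeta.$$

Consequently,

$$\mathbb EN_\zeta\le\frac{Jr_\ell}{\rho_0c_1\ell}+\frac{JMn}{\rho_0c_1\ell}\,\mathbb ET_\zeta.$$

Choose $K$ large enough for Steps 1 and 2, and then $\ell$ large enough that the last coefficient is at most $\delta$. Equation (9) yields (4) with $2\delta$ in place of $\delta$. Since $\delta$ is arbitrary, the induction is complete. □

### B.3 AN EXIT BOUND

**Corollary B.2.** There is $C_2\ge1$ with the following property. Start any $I$-process, $|I|\ge2$, with all $w_i<R$. Some $w_i$ reaches at least $R$ almost surely, and the expected clock time until then is at most $C_2R$.

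*Proof.* Up to the exit, $|V|\le\|\lambda\|e^\eta R$ and $g\le R$. Equations (4) and (8), with $\delta=1/(4A)$, bound the expected clock time by a constant times $R$. Before the exit the logits are bounded, because their sum is conserved. Finite clock time therefore means finitely many steps. Take the largest constant over all $I$. □

## C RECURRENCE AND ELIMINATION

### C.1 PROOF OF LEMMA 3.3

Take any $R_0\ge W$. Put $\beta=1/(2M^2nC_2)$ and $R_k=\beta^kR_0$. We set aside one report in each of the stages $k=0,\dots,M-2$.

Stage $k$ ends, possibly immediately, when a report not yet set aside has $w_i\ge R_k$. We then set aside one such report. The procedure fails if a report already set aside is sampled.

Stage zero cannot fail. During stage $k\ge1$, all reports set aside have $w_i\ge R_{k-1}$. Until failure, the rest follow their restricted process. Corollary B.2 bounds the expected clock time of the stage by $C_2R_k$. By (7), its failure probability is at most $MnC_2\beta$. The total failure probability is at most $1/2$.

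Without failure, a coordinate changes only from a value below $R_0$. All $M-1$ reports set aside thus finish with

$$\beta^MR_0\le w_i\le e^\eta R_0.$$

The state is flat with width $L_0=\eta+M\log(1/\beta)$ and depth $\log(\beta^MR_0)$. Choosing $R_0$ large gives any required depth. □

### C.2 PROOF OF LEMMA 3.4

**The two-report walk.** Consider the $\{x,j\}$-process, omitting groups that contain only one of the two reports. Let $v_t=(z_j-z_x)/2$. Its increments are bounded by $\eta$.

As $v\to-\infty$, the group contains exactly one $j$ with probability tending to one. As $v\to+\infty$, it contains exactly one $x$ with probability tending to one. By (2), the drift tends to $\mathbb EX_{jx}>0$ at both ends. So it is bounded below by a positive constant for $|v|\ge v_*$, for some $v_*$. By (A), there are also $\omega,\rho_1>0$ such that, from every $v$, the increment is at least $\omega$ with probability at least $\rho_1$.

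Choose $b>0$ with $\rho_1e^{b\omega}>1$. Let $\varphi'(v)=e^{bv}$ on $[-v_*-\eta,v_*+\eta]$, and extend $\varphi'$ by its endpoint values. Then $\varphi$ is increasing, convex and bi-Lipschitz.

For $|v|\ge v_*$, convexity gives $\varphi(v_t)$ a uniformly positive drift. For $|v|<v_*$, its drift is at least $\varphi'(v)(\rho_1e^{b\omega}-1)/b$, which is also uniformly positive. Lemma A.1 now gives three facts, uniformly in the starting point:

- $v_t\to\infty$ almost surely.
- For some $a$, the probability of ever falling more than $a$ below the start is at most $1/4$.
- The expected number of visits to any unit interval is at most a constant $C_3$.

For the third fact, restart at the first visit. The probability of being in the interval $t$ steps later decays exponentially in $t$.

Start the walk at $-v^\circ<0$, and let $\zeta$ be its first time at or above $v^\circ$. Summing over unit intervals gives

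$$\mathbb E\sum_te^{|v_t|-v^\circ}\mathbf 1\{|v_t|\le v^\circ+a\}\le4C_3e^a.$$

By Markov's inequality and the second fact, with probability at least $1/2$,

$$\sum_{t<\zeta}e^{|v_t|-v^\circ}\le16C_3e^a.\tag{13}$$

**The other reports.** In the given flat state, put $v^\circ=(z_x-z_j)/2$ and $\bar z=(z_x+z_j)/2$. Since $z_x\ge H\ge L$ and $z_j\ge-H-L$, we have $\bar z\ge-H$. Every third logit is at most $-H\le\bar z-v^\circ+L$.

Until a third report is sampled, $\bar z$ and the third logits are fixed, and $\max(\pi_x,\pi_j)\ge1/M$. A group contains both $x$ and $j$, and nothing else, with probability at least $nM^{1-n}\min(\pi_x,\pi_j)$. It contains a third report with probability at most $n(1-\pi_x-\pi_j)$. The ratio of the latter probability to the former is at most

$$M^ne^Le^{|v|-v^\circ}.$$

Ignore groups consisting entirely of $x$ or entirely of $j$, since they change nothing. The next group avoids all third reports with probability at least $\exp(-M^ne^Le^{|v|-v^\circ})$. Conditional on doing so, it is a step of the two-report walk. Multiplying along paths and using (13), the process reaches $v\ge v^\circ$ without sampling a third report with probability at least

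$$\rho(L)=\tfrac12\exp(-16C_3M^ne^{L+a}).$$

At that time, $z_x$ lies at most $\eta$ below the initial value of $z_j$, and not above it. The state is flat at $j$ with width $L+\eta$ and depth $H$. □

### C.3 PROOF OF THEOREM 3.1

**Part 1.** Let $j$ be attainable and $H\ge L_0+M\eta$. Apply Lemma 3.3, and then Lemma 3.4 along a chain of at most $M-1$ replacements. From every state, the process reaches $\pi_j\ge1-Me^{-H}$ with probability bounded below. By Lemma A.2 this happens infinitely often almost surely. Let $H\to\infty$ through the integers.

**Part 2.** Assume that $D$ is not the whole vocabulary. Lemmas 3.3 and A.2 give flat states of arbitrarily large depth. At depth $H$, every $|z_j|$ is at least $H$. So every report is sampled infinitely often almost surely.

Let $\mu=\min_{x\in D,\,j\notin D}\mathbb EX_{xj}\in(0,\eta]$. Choose $\varepsilon<1/2$ and $\delta$ small, take $C$ from (4), and then choose $r>2$ large, so that

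$$2\eta\,(n^2\varepsilon+n\delta+nC/r)\le\mu/2.\tag{14}$$

Let $\zeta$ be the first time that $w_j<r$ for some $j\notin D$. Before $\zeta$, each such report has $\pi_j\le1/r<1/2$. At a step that is not $\varepsilon$-mixed, the dominant report therefore belongs to $D$.

Fix $j\notin D$. Let $\Delta_k$ be the increment of $z_j$ at the $k$th step that samples $j$, if this step precedes $\zeta$. Otherwise put $\Delta_k=-\mu$.

Condition on the history through the $(k-1)$th sampling. Let $\mathcal I$ contain the subsequent steps before $\zeta$, up to and including the $k$th sampling. If $\mathcal I$ is nonempty, then $w_j$ equals a constant $w\ge r$ at the start of all its steps.

Since $j$ is sampled at most once in $\mathcal I$, we have $\mathbb E\sum_{\mathcal I}\pi_j\le1$. Equivalently, the expected clock time of $\mathcal I$ is at most $w$. Proposition 3.2 and monotone convergence give

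$$\mathbb E\sum_{t\in\mathcal I,\ \varepsilon\text{-mixed}}\pi_j(t)\le\frac{\delta w+C}{w}\le\delta+\frac Cr.$$

A mixed step contributes at most $2\eta n\pi_j$ to the expectation of $\Delta_k+\mu$.

At any other step, let $x\in D$ be the dominant report. The group with one $j$ and $n-1$ copies of $x$ contributes at most zero. All other groups containing $j$ have total probability at most $n^2\varepsilon\pi_j$, so they contribute at most $2\eta n^2\varepsilon\pi_j$.

By (14), the conditional mean of $\Delta_k$ is at most $-\mu/2$. Lemma A.1 shows that the partial sums of the $\Delta_k$ tend to $-\infty$. It also gives $a$ such that they ever reach $a$ with probability at most $1/(2M)$.

Suppose initially $z_j\le-\log r-a$ for all $j\notin D$. A union bound shows that $\zeta=\infty$ with probability at least $1/2$. On this event, $\pi_j\le e^{z_j}\to0$ for every $j\notin D$.

Finally, such initial conditions are reached from every state with probability bounded below. Use Lemma 3.3 and, if the dominant report is outside $D$, one application of Lemma 3.4. Lemma A.2 completes the proof. □

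## D BINARY FORECAST RANGES

### D.1 PROOF OF THEOREM 4.1

Put $\alpha'=(1+\alpha)/2$. Let $d>0$ be the smaller score gap of the pair $(\alpha,\alpha')$, and set $\tau_0=(2p-1)cd/2$.

If $q\le\alpha$ and $q'\ge\alpha'$, both gaps are at least $d$. The left side of (5) is then at least $\tau_0$, and the right side is less than $\tau$. So $q'$ beats $q$.

The function $S(\cdot,1)$ is increasing, continuous and bounded on $[p,1)$, hence uniformly continuous there. Choose $h_0\le\min(\alpha-p,1-\alpha)/2$ so that $d_1<\tau(\alpha-p)/2$ whenever $p\le q<q'\le q+h_0$.

If $q'>\alpha$ and $q$ is its lower neighbor, then $\theta-p>(\alpha-p)/2$. The left side of (5) is at most $d_1$, so $q$ beats $q'$.

From any report, we can thus descend to one at most $\alpha$, jump to the largest report, and descend through every report above $\alpha$. All reports above $\alpha$ are attainable, and Theorem 3.1 applies. □

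### D.2 PROOF OF THEOREM 4.2

Put $m=(q+q')/2$ and $\kappa=2c(2p-1)/\tau$. For the Brier score, $d_0=2m(q'-q)$ and $d_1=2(1-m)(q'-q)$. By (5), $q'$ beats $q$ when $F>0$, and $q$ beats $q'$ when $F<0$, where

$$\begin{aligned}F(q,q')&=\kappa m(1-m)(q'-q)-(m-p)\\&=\{\kappa m(1-m)-\tfrac12\}(q'-q)-(q-p).\end{aligned}\tag{15}$$

The assumption on $\tau$ says that $\kappa p(1-p)>1/2$. Let $m_*>p$ solve $\kappa m_*(1-m_*)=1/2$. Then $\hat q=\min(1,2m_*-p)$.

**No other reports survive.** If $p\le q\le\hat q<q'$, then $m>m_*$, and the second line of (15) is negative. If $q<p\le q'\le\hat q$, then $m<m_*$. In this case $F>0$, by the first line when $m\le p$ and by the second when $m>p$. The reports in $[p,\hat q]$ therefore beat all others. On a fine vocabulary this set is nonempty, so Theorem 3.1(2) applies.

**The interior recurs.** We may assume $\varepsilon<(\hat q-p)/2$. On $E=[\hat q-\varepsilon,\hat q-\varepsilon/2]$, we have $F(p,q')>0$. By continuity and the preceding paragraph, there is $\varepsilon'\in(0,\varepsilon)$ such that every $q'\in E$ beats every $q\le p+\varepsilon'$.

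Take $h\le\min(\varepsilon'/2,\varepsilon'/\kappa)$. Then $E$ contains a report. If $q'>p+\varepsilon'$ and $q$ is its lower neighbor, then

$$F(q,q')\le\kappa h/4-\varepsilon'/2<0.$$

From any report we can descend to one at most $p+\varepsilon'$, jump into $E$, and descend through every report in $[p+\varepsilon,\hat q-\varepsilon]$. Theorem 3.1(1) applies. □

### D.3 PROOF OF COROLLARY 4.3

Here $\kappa=5\sqrt{15}/3\approx6.455$ and $2m_*-p>1$. The argument above, together with $F(0.70,q')>0$, shows that every report at least $0.71$ beats every report at most $0.70$.

For neighboring reports with $q\ge0.71$,

$$F\le0.01\,\kappa\,(0.715)(0.285)-0.015<0.$$

Finally,

$$F(0.71,0.99)=\kappa\,(0.85)(0.15)(0.28)-0.15>0.$$

The 29 reports $0.71,\dots,0.99$ thus lie on one cycle and beat all remaining reports. Both parts of Theorem 3.1 apply. □
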